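\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\la}{\lambda}
\newcommand{\sig}{\sigma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lecx}{\le_{\rm cx}}
\newcommand{\leicx}{\le_{\rm icx}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Sub-Poisson random vectors: A uniform Bennett inequality without independence or boundedness}
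\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bennett inequality of Leskel\"a and V\"alimaa controls a single sub-Poisson random variable. We prove that it holds uniformly over an arbitrary family of linear statistics, with coefficients in $[-1,1]$, of a sub-Poisson random vector whose coordinates may be dependent and unbounded. The variance proxy keeps the coefficient one, and the Poisson tail rate $t\log t$ is retained exactly. The only cost of uniformity is a universal multiple of the expected supremum of a process with independent Skellam coordinates. For count vectors with given two-sided variance proxies, this cost is optimal up to a constant factor for every family of statistics. It vanishes for a single statistic, where the original inequality is recovered. The proof rests on a sequence of exponential tilts which gradually increases the variance proxy.
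\end{abstract}

\noindent{\bf Keywords:} Bennett inequality, sub-Poisson vector, supremum of a random process, convex order, Skellam distribution

\section{Introduction}

Norms, scan statistics, and estimation errors are suprema of many linear statistics of the data, so their analysis calls for concentration inequalities that hold uniformly over a family. For sparse counts, the appropriate tail bound is that of Bennett \cite{Bennett}, which passes from Gaussian decay at moderate deviations to the Poisson rate $t\log t$ at large ones.

Leskel\"a and V\"alimaa \cite{LV} derive Bennett's bound for every random variable whose moment generating function is dominated by a Poisson one, and for independent sums of such variables. For suprema, inequalities of this type are known under independence: for bounded empirical processes \cite{Bousquet,KleinRio,Tal96} and for Poisson processes \cite{RB}. Unbounded independent summands are covered, with heavier tails, in \cite{Adamczak}. Without independence, chaining gives Bernstein-type tails with enlarged constants \cite{Baraud,Dirksen}, and the Bennett--Orlicz norm gives maximal inequalities that depend on the size of the family \cite{Wellner}. A basic obstacle to doing better is that a multiple of a sub-Poisson variable need not be sub-Poisson \cite{LV}. An argument that loses a constant factor in the supremum therefore loses the sub-Poisson property altogether.

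We extend the inequality of \cite{LV} to suprema with no such loss, assuming only a bound on the joint moment generating function. The result has the form of Bousquet's inequality \cite{Bousquet}, with the mean of the supremum replaced by a universal multiple of its value for independent Skellam coordinates. The proof has two parts. The first is a comparison in convex order, valid up to a constant factor. It combines theorems of Bednorz and Martynek \cite{BM} and of Park and Pham \cite{PP} with the tensor power method developed for sub-Gaussian vectors \cite{vH,Liu,ST}; see \cite{HWW,KCA,LT,Rad} for related work on other reference laws. The second part, which is the main new step, keeps this factor out of the Bennett exponent by applying the comparison only to the means of suitably tilted laws.

Section~\ref{sec:def} sets up the definitions, and Section~\ref{sec:main} states the main theorem. The two parts of the proof occupy Sections~\ref{sec:comp} and~\ref{sec:tilt}. The examples in Section~\ref{sec:ex} show to what extent the theorem is sharp. Appendix~\ref{sec:aux} states the results quoted from the literature and proves two lemmas.

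\section{Sub-Poisson random vectors}
\label{sec:def}

Let $\phi(s)=e^s-1-s$ and $s_\pm=\max(\pm s,0)$. Products, absolute values, positive and negative parts, and inequalities of vectors are understood coordinatewise. Given numbers $\sig_{i+}^2,\sig_{i-}^2>0$ for $i=1,\dots,d$, put $\sig_i^2=\sig_{i+}^2\vee\sig_{i-}^2$ and
\[
 \psi(\eta)=\sum_i\psi_i(\eta_i),\qquad
 \psi_i(s)=\sig_{i+}^2\phi(s_+)+\sig_{i-}^2\phi(s_-).
\]
The function $\psi$ is convex and continuously differentiable. We call a centered random vector $X$ in $\R^d$ \emph{sub-Poisson with variance proxies} $\sig_{i\pm}^2$ if
\begin{equation}
\label{eq:SP}
 \E e^{\ip{\eta}{X}}\le e^{\psi(\eta)}\qquad\text{for all }\eta\in\R^d.
\end{equation}
For $d=1$ this is the definition in \cite{LV}, with separate upper and lower proxies. Define
\[
 v(a)=\sum_i\big(\sig_{i+}^2(a_i)_+^2+\sig_{i-}^2(a_i)_-^2\big).
\]
The power series of $\phi$ shows that
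\begin{equation}
\label{eq:single}
 \psi(\la a)\le v(a)\phi(\la)\qquad\text{for }a\in[-1,1]^d,\ \la\ge0,
\end{equation}
so $v(a)$ is an upper variance proxy of $\ip{a}{X}$.

A vector $\nu$ is an \emph{admissible intensity} for $X$ if for all $i$,
\begin{equation}
\label{eq:adm}
 \sig_i^2\le\nu_i\qquad\text{and}\qquad \dist(X_i,\Z)\le\nu_i\quad\text{almost surely}.
\end{equation}

\begin{remark}
\label{rem:adm}
Condition \eqref{eq:adm} places no restriction on $X$, because $\nu_i=\sig_i^2\vee\frac12$ is always admissible. If $X_i=Y_i-\E Y_i$ with $Y_i$ integer-valued, we may take $\nu_i=2\sig_i^2$. Indeed, let $k=\lfloor\E Y_i\rfloor$ and $\delta=\dist(\E Y_i,\Z)$. Then $\E(Y_i-k)(Y_i-k-1)\ge0$ gives $\delta/2\le\delta(1-\delta)\le\operatorname{Var}(Y_i)\le\sig_i^2$. As another example, if $B_1,\dots,B_d$ are adapted indicators with $\E(B_i\mid\mathcal F_{i-1})\le p_i$, then $X_i=B_i-\E(B_i\mid\mathcal F_{i-1})$ satisfies \eqref{eq:SP} and \eqref{eq:adm} with $\sig_{i\pm}^2=\nu_i=p_i$.
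\end{remark}

Let $N_\nu$ have independent Poisson coordinates with means $\nu_i$. Let $Z_\nu$ be the difference of two independent copies of $N_{\nu/2}$, so that its coordinates are independent symmetric Skellam variables with variances $\nu_i$. The size of a nonempty bounded set $T\subset\R^d$ will be measured by
\[
 m_\nu(T)=\E\sup_{a\in T}\ip{a}{Z_\nu}.
\]
This quantity is nonnegative, invariant under translations of $T$, and zero for singletons.

Write $U\lecx V$ (resp.\ $U\leicx V$) if $\E f(U)\le\E f(V)$ for all convex (resp.\ convex and coordinatewise nondecreasing) $f\colon\R^d\to\R$. Independent thinning of Poisson variables and Jensen's inequality give
\begin{equation}
\label{eq:thin}
 \omega N_\nu\lecx N_{\omega\nu},\qquad \omega Z_\nu\lecx Z_{\omega\nu}\qquad\text{for }\omega\in[0,1]^d.
\end{equation}
Moreover, $Z_\nu$ increases with $\nu$ in convex order, as its increments are independent and centered. Hence
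\begin{equation}
\label{eq:scale}
 m_{\nu'}(T)\le K m_\nu(T)\qquad\text{whenever $K\ge1$ and $\nu'\le K\nu$}.
\end{equation}

\section{Concentration inequalities}
\label{sec:main}

By \eqref{eq:SP}--\eqref{eq:single}, the variable $e^{\la\ip{a}{X}-v(a)\phi(\la)}$ has mean at most one for each fixed $a\in[-1,1]^d$. The main theorem bounds the cost of taking a supremum over $a$ inside the expectation.

\begin{theorem}
\label{the:main}
There is a universal constant $C$ with the following property. Let $X$ be a centered sub-Poisson vector in $\R^d$ with admissible intensity $\nu$, let $T\subset[-1,1]^d$ be nonempty, and put $m=m_\nu(T)$. Then for all $\la\ge0$,
\begin{equation}
\label{eq:main}
 \E\sup_{a\in T}e^{\la\ip{a}{X}-v(a)\phi(\la)}\le e^{Cm(e^\la-1)}.
\end{equation}
Consequently, if $T\ne\{0\}$ and $w=\sup_{a\in T}v(a)+Cm$, then for all $t\ge0$,
\begin{equation}
\label{eq:tail}
 \pr\Big(\sup_{a\in T}\ip{a}{X}\ge Cm+t\Big)
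 \le e^{-w}\Big(\frac{ew}{w+t}\Big)^{w+t}
 \le\exp\Big(-\frac{t^2/2}{w+t/3}\Big).
\end{equation}
\end{theorem}

\begin{remark}
For $d=1$ and $T=\{1\}$ we have $m=0$ and $w=\sig_{1+}^2$, so \eqref{eq:tail} is exactly the inequality of \cite[Section~3]{LV}. There $X$ is only assumed to be upper sub-Poisson, and this case is covered as well. Replace $X$ by its conditional expectation given the indicator of $\{X\ge t\}$. The new variable keeps the upper proxy and is at least $t$ on that event. Being bounded, it has a finite lower proxy, whose value does not enter the bound.
\end{remark}

\begin{remark}
The quantity $m$ can be far smaller than the complexity terms given by a union bound or by chaining. For centered counts with $\sig_{i\pm}^2=1/d$ and $T=\{-1,1\}^d$, we have $v(a)=1$ and $m\le2$. Thus $\|X\|_1$ has a Poisson tail with parameters free of $d$, whereas $\log|T|$ and the chaining functional $\gamma_1(T,d_\infty)$ of Appendix~\ref{sec:aux} are of order $d$. For bounded i.i.d.\ summands, Bousquet's inequality \cite{Bousquet} is more precise than \eqref{eq:tail}: it has explicit constants and uses the actual mean of the supremum. Under \eqref{eq:SP} alone, the actual mean cannot replace $m$ (Example~\ref{exa:mean}).
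\end{remark}

The proof is completed in Section~\ref{sec:proof}. Throughout, $C_1,\dots,C_4$ are universal constants, and $L$ is the universal constant of Appendix~\ref{sec:aux}.

\section{Comparison with Poisson and Skellam vectors}
\label{sec:comp}

We begin with positive parts. The vector in the next result need not be centered, which will matter in Section~\ref{sec:tilt}. The passage from selectors to Poisson variables by splitting into small blocks also appears in \cite{BMM,PP}.

\begin{proposition}
\label{the:pos}
Let $\nu\in(0,\infty)^d$. Assume that $\dist(X_i,\Z)\le\nu_i$ for all $i$, and that $\log\E e^{\ip{\eta}{X}}\le\sum_i\nu_i\phi(\eta_i)$ for all $\eta\ge0$. Then $X_+\leicx C_1N_\nu$.
\end{proposition}

\begin{proof}
Let $Y_i$ be an integer nearest to $X_i$, and let $A=Y_+$. Since $Y\le X+\nu$, we have $\log\E e^{\ip{\eta}{Y}}\le\sum_i\nu_i(e^{\eta_i}-1)$ for $\eta\ge0$. Given integers $k_i\ge0$, choose $e^{\eta_i}=1+k_i/\nu_i$. The binomial theorem gives $\binom{A_i}{k_i}(k_i/\nu_i)^{k_i}\le e^{\eta_iY_i}$, where factors with $k_i=0$ are read as one. Hence
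\begin{equation}
\label{eq:fact}
 \E\prod_i\binom{A_i}{k_i}\le\prod_i\Big(\frac{e\nu_i}{k_i}\Big)^{k_i}.
\end{equation}

Fix $p\in(0,1)$, and let $\Omega$ consist of $d$ disjoint blocks of sizes $n_i=\lceil e\nu_i/p\rceil$. Given $A$, form $R\subset\Omega$ by choosing $A_i\wedge n_i$ elements of block $i$ uniformly, and independently over the blocks. If $G\subset\Omega$ has $k_i$ elements in block $i$, then \eqref{eq:fact} and $\binom nk\ge(n/k)^k$ imply
\[
 \pr(G\subset R)=\E\prod_i\binom{A_i\wedge n_i}{k_i}\binom{n_i}{k_i}^{-1}
 \le\prod_i\Big(\frac{e\nu_i}{n_i}\Big)^{k_i}\le p^{|G|}.
\]
Let $T\subset[0,\infty)^d$ be finite, nonempty, and different from $\{0\}$. Regard each $a\in T$ as a weight function on $\Omega$ equal to $a_i$ on block $i$. Theorem~\ref{the:PP} and a union bound give
\[
 \pr\Big(\max_{a\in T}\sum_ia_i(A_i\wedge n_i)\ge L\,\E\max_{a\in T}\ip{a}{B_p}\Big)\le\frac12,
\]
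where $B_p$ has independent $\operatorname{Bin}(n_i,p)$ coordinates. As $p\to0$, the vectors $B_p$ converge in law to $N_{e\nu}$ with bounded second moments, and $n_i\to\infty$. By Fatou's lemma,
\[
 \pr\Big(\max_{a\in T}\ip{a}{A}>L\,\E\max_{a\in T}\ip{a}{N_{e\nu}}\Big)\le\frac12,
\]
and this is trivially true for $T=\{0\}$ as well.

The assumptions are inherited by concatenations of independent copies of $X$. Lemma~\ref{the:tensor} and \eqref{eq:thin} therefore yield $A\leicx LN_{e\nu}\lecx eLN_\nu$. Finally, $X_+\le A+\nu$, and $eLN_\nu+\nu\lecx(eL+1)N_\nu$ by convexity and Jensen's inequality. The claim follows with $C_1=eL+1$.
\end{proof}

\begin{proposition}
\label{the:cx}
If $X$ is a centered sub-Poisson vector with admissible intensity $\nu$, then $X\lecx C_2Z_\nu$.
\end{proposition}

\begin{proof}
Let $T\subset\R^d$ be finite and nonempty, put $m=m_\nu(T)$, and take $T\subset T_1+T_2$ and the metrics $d_2,d_\infty$ as in Theorem~\ref{the:BM}. For $a\ne b$, \eqref{eq:single} shows that $\ip{a-b}{X}/d_\infty(a,b)$ is sub-Poisson with variance proxy $d_2(a,b)^2/d_\infty(a,b)^2$. The scalar Bernstein inequality \cite[Section~3]{LV} gives
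\[
 \pr\big(|\ip{a-b}{X}|\ge t\big)\le2\exp\Big(-\Big(\frac{t^2}{4d_2(a,b)^2}\wedge\frac{3t}{4d_\infty(a,b)}\Big)\Big).
\]
Theorem~\ref{the:chain}, with the metrics $2d_2$ and $2d_\infty$, implies $\E\max_{a\in T_1}\ip{a}{X}\le2L^2m$. By Proposition~\ref{the:pos} for $X$ and $-X$,
\[
 \E\max_{a\in T_2}\ip{a}{X}
 \le\E\max_{a\in T_2}\ip{|a|}{X_+}+\E\max_{a\in T_2}\ip{|a|}{X_-}\le2C_1Lm.
\]
Thus $\E\max_{a\in T}\ip{a}{X}\le C_2m$ with $C_2=2L^2+2C_1L$. The same bound applies to concatenations of independent copies of $X$, so Lemma~\ref{the:tensor} completes the proof.
\end{proof}

Applying Proposition~\ref{the:cx} directly to the left side of \eqref{eq:main} would give an exponent that grows like $e^{C_2\la}$, which is not a sub-Poisson bound. The factor $C_2$ cannot be traded for a constant multiple of the intensity (Example~\ref{exa:dil}), so a further argument is needed.

\section{Exponential tilting}
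\label{sec:tilt}

In the three lemmas below, $(\psi,\nu)$ is any pair as in Section~\ref{sec:def} with $\nu_i\ge\sig_i^2$, the set $T\subset[-1,1]^d$ is finite and nonempty, and $m=m_\nu(T)$. Define
\[
 F_{s,c}(x)=\max_{a\in T}\big(s\ip{a}{x}-c\,v(a)\big),\qquad
 \ell(r)=-r-\log(1-r)=\sum_{k\ge2}\frac{r^k}{k}.
\]
The map $(s,c)\mapsto F_{s,c}(x)$ is subadditive and positively homogeneous. Replacing $(\psi,\nu)$ by $(K\psi,K\nu)$ with $K\ge1$ multiplies $v(a)$ by $K$ and, by \eqref{eq:scale}, multiplies $m$ by at most $K$.

We have $\psi_i''(s+u)\le(\nu_i+|\psi_i'(s)|)e^{|u|}$ whenever $s+u\ne0$, as one sees by considering separately whether $s$ and $s+u$ have the same sign. Integrating twice gives
\begin{equation}
\label{eq:breg}
 \psi(\kappa+\eta)-\psi(\kappa)-\ip{\eta}{\nabla\psi(\kappa)}
 \le\sum_i\big(\nu_i+|\psi_i'(\kappa_i)|\big)\phi(|\eta_i|),\qquad \kappa,\eta\in\R^d.
\end{equation}

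\subsection{Means under a tilted law}

The essential feature of the next bound is that $\psi(\kappa)$ has coefficient one, while the error term does not depend on $\kappa$.

\begin{lemma}
\label{the:mean}
Let $\kappa\in\R^d$, and let $X$ be a bounded random vector such that $\dist(X_i,\Z)\le\nu_i$ for all $i$ and
\begin{equation}
\label{eq:tilted}
 \log\E e^{\ip{\eta}{X}}\le\psi(\kappa+\eta)-\psi(\kappa)\qquad\text{for all }\eta\in\R^d.
\end{equation}
Then for all $r\in(0,1)$,
\[
 \E F_{r,\ell(r)}(X)\le\psi(\kappa)+C_3m\log\frac1{1-r}.
\]
\end{lemma}

\begin{proof}
We may assume that $\kappa\ge0$, by reflecting coordinates of $X$, $T$, $\kappa$ and interchanging the corresponding $\sig_{i\pm}^2$. Both sides of \eqref{eq:tilted} vanish at $\eta=0$, so their gradients agree there. Thus $\mu=\E X$ satisfies $\mu_i=\psi_i'(\kappa_i)=\sig_{i+}^2y_i$, where $y_i=e^{\kappa_i}-1$.

By \eqref{eq:breg}, the vector $X-\mu$ is sub-Poisson with variance proxies $\nu_i+\mu_i$, and the intensity $\nu+\mu$ is admissible for it. Furthermore, $\psi_i(\kappa_i-s)-\psi_i(\kappa_i)\le\nu_i\phi(s)$ for $s\ge0$, so $-X$ satisfies the assumptions of Proposition~\ref{the:pos} with the original $\nu$. Hence
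\begin{equation}
\label{eq:two}
 X-\mu\lecx C_2Z_{\nu+\mu},\qquad X_-\leicx C_1N_\nu.
\end{equation}

The first comparison is too costly in coordinates where $\mu_i$ is large, so we damp those coordinates. Let
\[
 M=C_1+2\ell(r)/r,\qquad J=\{i:\mu_i>M\nu_i\},
\]
and put $\omega_i=M\nu_i/\mu_i$ for $i\in J$ and $\omega_i=1$ otherwise. For $a\in T$ and $i\in J$, the inequalities $X_i\ge\omega_iX_i-(X_i)_-$ and $a_i\le1$ give
\[
 a_iX_i=X_i-(1-a_i)X_i\le X_i-(1-a_i)\omega_iX_i+(1-a_i)(X_i)_-.
\]
Centering the terms and summing over all coordinates, we obtain
\begin{equation}
\label{eq:split}
\begin{split}
 \ip{a}{X}\le{}&\sum_i(1-\omega_i)(X_i-\mu_i)+\ip{a}{\omega(X-\mu)}\\
 &+\sum_{i\in J}(1-a_i)\big((X_i)_--C_1\nu_i\big)+\sum_iD_i(a_i),
\end{split}
\end{equation}
where $D_i(a_i)=a_i\mu_i$ for $i\notin J$, and $D_i(a_i)=\mu_i-2(1-a_i)\nu_i\ell(r)/r$ for $i\in J$.

The first term in \eqref{eq:split} is centered and does not depend on $a$. For the second, note that $\omega(\nu+\mu)\le(1+M)\nu$. By \eqref{eq:two}, \eqref{eq:thin}, and \eqref{eq:scale},
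\[
 \E\max_{a\in T}\ip{a}{\omega(X-\mu)}\le C_2(1+M)m.
\]
The maximum over $a$ of the third term is a nondecreasing convex function of $X_-$. Let $N,N'$ be independent copies of $N_\nu$. By \eqref{eq:two}, the mean of this maximum is at most
\[
 C_1\E\max_{a\in T}\sum_{i\in J}(1-a_i)(N_i-\nu_i)
 =C_1\E\max_{a\in T}\sum_{i\in J}a_i(\nu_i-N_i)
 \le C_1m_{2\nu}(T)\le2C_1m.
\]
Here we applied Jensen's inequality to $N'-N$, conditionally on $(N_i)_{i\in J}$.

It remains to bound the deterministic terms. Maximising over $y$ shows that $uy\le y-\log(1+y)+\ell(u)$ for $y\ge0$ and $u\in[0,1)$. Since $\psi_i(\kappa_i)=\sig_{i+}^2(y_i-\log(1+y_i))$, this implies
\[
 u\mu_i\le\psi_i(\kappa_i)+\sig_{i+}^2\ell(u).
\]
For $i\notin J$, take $u=r(a_i)_+$ and use $\ell(u)\le(a_i)_+^2\ell(r)$. For $i\in J$, take $u=r$ and use $\nu_i\ge\sig_{i+}^2$ together with $1-2(1-a_i)\le(a_i)_+^2$. In both cases,
\[
 rD_i(a_i)\le\psi_i(\kappa_i)+\sig_{i+}^2(a_i)_+^2\ell(r),
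\]
so that $r\sum_iD_i(a_i)-\ell(r)v(a)\le\psi(\kappa)$. Altogether,
\[
 \E F_{r,\ell(r)}(X)\le\psi(\kappa)+r\big(C_2(1+M)+2C_1\big)m
 \le\psi(\kappa)+C_3\big(r+\ell(r)\big)m,
\]
and $r+\ell(r)=\log\frac1{1-r}$.
\end{proof}

\subsection{Closure under reweighting}

Let $\cM(\psi,\nu)$ be the set of nonzero finite measures $\rho$ with compact support contained in $\{x:\dist(x_i,\Z)\le\nu_i\text{ for all }i\}$, such that
\[
 \int e^{\ip{\eta}{x}}\rho(dx)\le e^{\psi(\eta)}\qquad\text{for all }\eta\in\R^d.
\]
Such a measure has total mass at most one. We show that an exponential weight can be absorbed into $\rho$ in exchange for larger variance proxies. The idea is to tilt at the point where the desired bound is worst. It is a Laplace transform analogue of passing to the link of a maximal set in order to obtain a spread family, as in work on sunflowers \cite{ALWZ}.

\begin{lemma}
\label{the:step}
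Let $K\ge1$, $\Delta>0$, $K'=K+\Delta$, and $r\in(0,1)$. Put
\[
 g=F_{\Delta r/K',\,\Delta\ell(r)}-C_3m\Delta\log\frac1{1-r}.
\]
If $\rho\in\cM(K\psi,K\nu)$, then $e^g\rho\in\cM(K'\psi,K'\nu)$.
\end{lemma}

\begin{proof}
The support condition is clear. The function
\[
 H(\eta)=\log\int e^{g(x)+\ip{\eta}{x}}\rho(dx)-K'\psi(\eta)
\]
is continuous. It tends to $-\infty$ at infinity, because $\rho$ has compact support and $\psi$ grows superlinearly. Let $\kappa$ be a maximiser. We must show that $H(\kappa)\le0$.

Let $X$ have the law proportional to $e^{g(x)+\ip{\kappa}{x}}\rho(dx)$. The inequality $H(\kappa+\eta)\le H(\kappa)$ is precisely \eqref{eq:tilted} with $K'\psi$ in place of $\psi$. Lemma~\ref{the:mean} for the pair $(K'\psi,K'\nu)$ gives
\[
 \E F_{r,K'\ell(r)}(X)\le K'\psi(\kappa)+C_3K'm\log\frac1{1-r}.
\]
After multiplication by $\Delta/K'$, this reads $\E g(X)\le\Delta\psi(\kappa)$. By Jensen's inequality and the assumption on $\rho$,
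\[
 -\Delta\psi(\kappa)\le\log\E e^{-g(X)}
 =\log\int e^{\ip{\kappa}{x}}\rho(dx)-K'\psi(\kappa)-H(\kappa)
 \le-\Delta\psi(\kappa)-H(\kappa).
\]
Hence $H(\kappa)\le0$.
\end{proof}

\subsection{Small exponents}

\begin{lemma}
\label{the:small}
If $\rho\in\cM(\psi,\nu)$ and $0<\la\le\frac18$, then $\log\int e^{F_{\la,\phi(\la)}}d\rho\le C_4\la m$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{the:step} with $K=\Delta=1$ and $r=4\la$. The resulting measure has mass at most one. Since $\ell(r)\le r^2$ and $\log\frac1{1-r}\le2r$ for $r\le\frac12$, we get
\begin{equation}
\label{eq:crude}
 \log\int\max_{a\in T}e^{2\la\ip{a}{x}}\rho(dx)\le16\la^2\max_{a\in T}v(a)+8C_3\la m.
\end{equation}
The variance term here has the wrong constant, so we use \eqref{eq:crude} only on sets of small diameter.

Partition $T$ as in Lemma~\ref{the:part}. Fix a cell $T'$ and a point $b\in T'$, and put $z=\nabla\psi(\la b)$. Then $|z_i|\le\nu_i(e^\la-1)\le\nu_i$. By \eqref{eq:single} and the convexity of $\psi$, every $a\in T'$ satisfies $v(a)\phi(\la)\ge\psi(\la b)+\la\ip{a-b}{z}$, and hence
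\begin{equation}
\label{eq:local}
 \la\ip{a}{x}-v(a)\phi(\la)\le\la\ip{b}{x}-\psi(\la b)+\la\ip{a-b}{x-z}.
\end{equation}
Let $\tilde\rho$ be the image of $e^{\la\ip{b}{x}-\psi(\la b)}\rho(dx)$ under $x\mapsto x-z$. By \eqref{eq:breg}, $\tilde\rho\in\cM(\tilde\psi,2\nu)$ for $\tilde\psi(\eta)=\sum_i2\nu_i\phi(|\eta_i|)$.

Now apply \eqref{eq:crude} to $\tilde\rho$, the pair $(\tilde\psi,2\nu)$, and the set $\tilde T=(T'-b)/2\subset[-1,1]^d$. The variance proxy of $(a-b)/2$ is $\frac12d_2(a,b)^2\le\frac12(2L^2+L)m/\la$, and $m_{2\nu}(\tilde T)\le m$ by \eqref{eq:scale}. Together with \eqref{eq:local}, this yields
\[
 \log\int\max_{a\in T'}e^{\la\ip{a}{x}-v(a)\phi(\la)}\rho(dx)\le8(2L^2+L+C_3)\la m.
\]
The claim follows by summing the integrals over the at most $e^{2\la m}$ cells.
\end{proof}

\subsection{Arbitrary exponents}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{the:main}]
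By continuity in $a$ and monotone convergence, we may assume that $T$ is finite. The restriction of the law of $X$ to any sufficiently large closed ball belongs to $\cM(\psi,\nu)$. For \eqref{eq:main} it thus suffices to show that
\begin{equation}
\label{eq:goal}
 \log\int e^{F_{\la,\phi(\la)}}d\rho\le Cm(e^\la-1)\qquad\text{for all }\rho\in\cM(\psi,\nu),\ \la>0.
\end{equation}
Lemma~\ref{the:small} covers $\la\le\frac18$. Assume that $\la>\frac18$, and put
\[
 y=e^\la-1,\qquad K_*=8y>1,\qquad \la_*=\log\tfrac98\le\tfrac18,\qquad r(K)=\frac{y}{K+y}.
\]
Divide $[1,K_*]$ into $n$ intervals of length $\Delta$, with endpoints $1=K_0<\dots<K_n=K_*$, and write $r_j=r(K_j)$. Apply Lemma~\ref{the:step} successively with $(K,K',r)=(K_{j-1},K_j,r_j)$, and denote the corresponding functions by $g_j$. Then
\[
 e^{g_1+\dots+g_n}\rho\in\cM(K_*\psi,K_*\nu).
\]
Lemma~\ref{the:small}, applied to this measure with exponent $\la_*$, gives
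\[
 \log\int\exp\Big(F_{\la_*,K_*\phi(\la_*)}+\sum_jg_j\Big)d\rho\le C_4\la_*K_*m\le C_4my.
\]
By the subadditivity of $F$, it follows that
\begin{equation}
\label{eq:riemann}
 \log\int e^{F_{s_n,c_n}}d\rho\le C_4my+C_3m\sum_j\Delta\log\Big(1+\frac y{K_j}\Big),
\end{equation}
where $s_n=\la_*+\sum_j\Delta r_j/K_j$ and $c_n=K_*\phi(\la_*)+\sum_j\Delta\ell(r_j)$.

The three sums are Riemann sums. The functions $r(K)/K$ and $\ell(r(K))$ have the antiderivatives $-\log(1+y/K)$ and $K\log(1+y/K)$, respectively. Since $K_*\phi(\la_*)=y-K_*\la_*$, letting $n\to\infty$ gives
\[
 s_n\to\la_*+(\la-\la_*)=\la,\qquad
 c_n\to(y-K_*\la_*)+(K_*\la_*-\la)=\phi(\la).
\]
Hence $F_{s_n,c_n}\to F_{\la,\phi(\la)}$ uniformly on the support of $\rho$. The sum in \eqref{eq:riemann} tends to
\[
 \int_1^{8y}\log\Big(1+\frac yK\Big)dK\le y\int_0^8\log\Big(1+\frac1u\Big)du=y\big(8\log\tfrac98+\log9\big)\le4y.
\]
This proves \eqref{eq:goal}, and thus \eqref{eq:main}, with $C=4C_3+C_4$.

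Finally, for general $T$ let $S=\sup_{a\in T}\ip{a}{X}$. Because $e^\la-1=\la+\phi(\la)$, inequality \eqref{eq:main} implies $\E e^{\la(S-Cm)}\le e^{w\phi(\la)}$. Markov's inequality with $\la=\log(1+t/w)$ gives the first bound in \eqref{eq:tail}. The second is the usual comparison of the Bennett and Bernstein bounds \cite[Section~3]{LV}.
\end{proof}

\section{Examples}
\label{sec:ex}

In this section $S=\sup_{a\in T}\ip{a}{X}$, and the upper and lower variance proxies coincide.

\begin{example}[Poisson and Skellam vectors]
For a centered Poisson variable and $T=\{1\}$, \eqref{eq:main} is an equality. The coefficient of $v(a)\phi(\la)$ is therefore optimal.

Since $\cosh s-1\le\phi(|s|)$, the vector $X=Z_\nu$ is sub-Poisson with $\sig_i^2=\nu_i$, and $\nu$ is admissible. By Jensen's inequality, the left side of \eqref{eq:main} is at least $\exp(\la m-\phi(\la)\sup_av(a))$. Letting $\la\to0$ shows that, for \emph{every} $T$ and $\nu$, the factor $Cm$ cannot be replaced by a number smaller than $m$. In view of Remark~\ref{rem:adm} and \eqref{eq:scale}, the dependence on $T$ is thus optimal up to a universal factor for counts with arbitrary proxies, and for real-valued vectors with all $\sig_i^2\ge\frac12$.

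Next take $d=1$, $X=Z_\nu$, $T=\{-1,0,1\}$, and let $\nu\to0$. Then $m\sim\nu$, and the left side of \eqref{eq:main} equals $1+\nu(e^\la-1)+o(\nu)$. So the factor $e^\la-1$ is also optimal, up to the constant $C$, at every $\la$.
\end{example}

\begin{example}[A mixture]
\label{exa:mean}
Let $\nu_i=1$, $T=\{\pm d^{-1/2}\}^d$, and $X=\xi Z_\nu$, where $\xi$ is an independent Bernoulli variable with mean $p$. Then $X$ is sub-Poisson with $\sig_i^2=1$, and $v(a)=1$, $m\asymp\sqrt d$, and $\E S=pm$. By the law of large numbers, $\pr(S\ge m/2)\to p$ as $d\to\infty$. If \eqref{eq:tail} held with $\E S$ in place of $m$ and some $C\ge1$, this probability would tend to zero for $p=1/(4C)$.
\end{example}

\begin{example}[A random unit vector]
\label{exa:dil}
Let $X$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$. Then $\E e^{\ip{\eta}{X}}=1+d^{-1}\sum_i(\cosh\eta_i-1)$, so we may take $\sig_i^2=\nu_i=1/d$. We have $\|X\|_\infty=1$, whereas for fixed $K$ and large $d$,
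\[
 \E\|Z_{K\nu}\|_\infty\le\E\|N_{K\nu}\|_\infty\le1-e^{-K}+\frac{K^2}{2d}<1.
\]
Hence no universal $K$ gives $X\lecx Z_{K\nu}$.
\end{example}

The last two examples show that the second condition in \eqref{eq:adm} cannot be dropped.

\begin{example}[Half-integer counts]
Colour the edges of the complete graph on $n\ge2$ vertices independently and uniformly with $q=n^2$ colours. Index the coordinates by pairs $(u,c)$, where $u$ is a vertex and $c$ is a colouring of the edges at $u$. Let $A_{u,c}$ be the indicator that this colouring occurs, and put $\sig^2=q^{1-n}/2$. Each edge meets two vertices, so Finner's inequality \cite{Finner} gives $\E\prod_uf_u\le\prod_u(\E f_u^2)^{1/2}$ whenever $f_u\ge0$ depends only on the edges at $u$. Therefore
\[
 \E e^{\ip{\eta}{A/2}}\le\prod_u\Big(1+2\sig^2\sum_c(e^{\eta_{u,c}}-1)\Big)^{1/2}\le\exp\Big(\sig^2\sum_{u,c}(e^{\eta_{u,c}}-1)\Big),
\]
and $X=(A-\E A)/2$ is sub-Poisson with all proxies equal to $\sig^2$. If $T$ is the set of possible values of $A$, then $S=n/2-n\sig^2\ge n/4$.

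For $\nu_i=\sig^2$, the vector $Z_\nu$ consists of a Poisson number, with mean $n/2$, of independent uniform points with random signs. Two such points lie in the support of a common $a\in T$ with probability at most $1/q$. Counting pairs and using $k\le1+\binom k2$, we get $m_\nu(T)\le1+n^2/(8q)=9/8$. Thus even the consequence $\E S\le Cm_\nu(T)$ of \eqref{eq:main} fails for this $\nu$ and large $n$.
\end{example}

\begin{example}[Real-valued vectors with small proxies]
Let $\sig$ be small, $\Lambda=\log(1/\sig)$, and $d=\lceil64\Lambda^3\rceil$. Let $X$ be uniform on $\{\pm(d\Lambda)^{-1/2}\}^d$ with probability $\sig^7$, and zero otherwise. Writing $s=\|\eta\|_\infty$, we have
\[
 \E e^{\ip{\eta}{X}}\le1+\sig^7\big(e^{s^2/(2\Lambda)}-1\big)\le e^{\sig^2\phi(s)}.
\]
Indeed, for $s\le3\Lambda$ the middle expression is at most $1+\sig^{5/2}s^2/2$. For $s\ge3\Lambda$ it is at most $e^{s^2/2}$, and $s^2/2\le\sig^2\phi(s)$. So $X$ is sub-Poisson with all proxies equal to $\sig^2$.

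For $T=\{-1,1\}^d$ we have $S\ge8\Lambda$ with probability $e^{-7\Lambda}$, and $v(a)=d\sig^2\le1$. At $\la=1$, the left side of \eqref{eq:main} is thus at least $e^{\Lambda-1}$. For a common intensity $\nu_i=\nu_1$ we have $m\le d\nu_1$, so \eqref{eq:main} forces $\nu_1\ge c/\log^2(1/\sig)$ for a universal $c>0$. Hence the general choice $\nu_i=\frac12$ cannot be lowered to any positive power of $\sig$, and it is within a factor $O(\log^2(1/\sig))$ of the best possible. We have not determined the exact order in this regime.
\end{example}

\appendix

\section{Auxiliary results}
\label{sec:aux}

For a finite metric space $(T,\delta)$ and $\alpha\in\{1,2\}$, let
\[
 \gamma_\alpha(T,\delta)=\min\max_{a\in T}\sum_{n\ge0}2^{n/\alpha}\diam_\delta P_n(a).
\]
The minimum is over successively finer partitions $\mathcal P_n$ of $T$ with $|\mathcal P_0|=1$ and $|\mathcal P_n|\le2^{2^n}$, and $P_n(a)$ is the cell of $\mathcal P_n$ containing $a$. The following three published results hold with a universal constant $L$. The first is the decomposition theorem for symmetric infinitely divisible processes, specialised to a Poisson process on $\{1,\dots,d\}$.

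\begin{theorem}[{Bednorz and Martynek \cite{BM}; see also \cite[Chapter~12]{Tal21}}]
\label{the:BM}
Let $\nu\in(0,\infty)^d$, $d_2(a,b)^2=\sum_i\nu_i(a_i-b_i)^2$, and $d_\infty(a,b)=\|a-b\|_\infty$. For every finite nonempty $T\subset\R^d$ there are finite sets $T_1,T_2\subset\R^d$ with $T\subset T_1+T_2$ and
\[
 \gamma_2(T_1,d_2)+\gamma_1(T_1,d_\infty)\le Lm_\nu(T),\qquad
 \E\max_{a\in T_2}\ip{|a|}{N_\nu}\le Lm_\nu(T).
\]
\end{theorem}

\begin{theorem}[{Talagrand \cite[Section~4.5]{Tal21}}]
\label{the:chain}
Let $\delta_1,\delta_2$ be metrics on a finite set $T$, and let $(\xi_a)_{a\in T}$ be a centered process such that for all $a\ne b$ and $t>0$,
\[
 \pr(|\xi_a-\xi_b|\ge t)\le2\exp\Big(-\Big(\frac{t^2}{\delta_2(a,b)^2}\wedge\frac t{\delta_1(a,b)}\Big)\Big).
\]
Then $\E\max_{a\in T}\xi_a\le L\big(\gamma_2(T,\delta_2)+\gamma_1(T,\delta_1)\big)$.
\end{theorem}

\begin{theorem}[{Park and Pham \cite[Theorem~1.2]{PP}}]
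\label{the:PP}
Let $\Omega$ be a finite set, and let $\Omega_p$ contain each element independently with probability $p\in(0,1)$. Let $f(R)=\max_{a\in T}\sum_{j\in R}a_j$ for a finite set $T\subset[0,\infty)^\Omega$, and assume that $\E f(\Omega_p)>0$. Then there is a family $\mathcal G$ of subsets of $\Omega$ with $\sum_{G\in\mathcal G}p^{|G|}\le\frac12$, such that every $R\subset\Omega$ with $f(R)\ge L\,\E f(\Omega_p)$ contains a member of $\mathcal G$.
\end{theorem}

The next lemma is a version of the tensor power argument in \cite{vH,Liu,ST}.

\begin{lemma}
\label{the:tensor}
Let $U,V$ be integrable random vectors in $\R^d$, and let $U^n,V^n$ be concatenations of $n$ independent copies. Let $\mathcal K=\R^d$ (resp.\ $\mathcal K=[0,\infty)^d$). Assume that for all $n$ and all finite nonempty $T\subset\mathcal K^n$, the mean or some median of $\max_{a\in T}\ip{a}{U^n}$ is at most $\E\max_{a\in T}\ip{a}{V^n}$. Then $U\lecx V$ (resp.\ $U\leicx V$).
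\end{lemma}

\begin{proof}
By monotone convergence it suffices to treat $f(x)=\max_{b\in B}(\ip{b}{x}-c(b))$ with $B\subset\mathcal K$ finite. Let $\theta(x)$ be a measurable maximiser, and put $\alpha=\E\ip{\theta(U)}{U}$ and $\beta=\E c(\theta(U))$. For $\varepsilon>0$, the set
\[
 T_n=\Big\{(b_1,\dots,b_n)\in B^n:\sum_jc(b_j)\le n(\beta+\varepsilon)\Big\}
\]
is nonempty. Since $\ip{b}{x}\le f(x)+c(b)$, we have $\E\max_{a\in T_n}\ip{a}{V^n}\le n(\E f(V)+\beta+\varepsilon)$.

Write $U^n=(U_1,\dots,U_n)$ and $W_n=n^{-1}\max_{a\in T_n}\ip{a}{U^n}$. By the law of large numbers, with probability tending to one, $(\theta(U_j))_{j\le n}\in T_n$ and $W_n\ge\alpha-\varepsilon$. The variables $W_n$ are uniformly integrable, as $|W_n|$ is at most a constant times $n^{-1}\sum_j\|U_j\|_1$. So for large $n$, the mean and all medians of $W_n$ are at least $\alpha-2\varepsilon$. It follows that $\E f(U)=\alpha-\beta\le\E f(V)+3\varepsilon$.
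\end{proof}

\begin{lemma}
\label{the:part}
Let $T\subset[-1,1]^d$ be finite and nonempty, $m=m_\nu(T)$, and $0<\la\le\frac18$. Then $T$ has a partition into at most $e^{2\la m}$ cells, such that $d_2(a,b)^2\le(2L^2+L)m/\la$ whenever $a,b$ lie in the same cell.
\end{lemma}

\begin{proof}
Write each $a\in T$ as $a'+a''$, with $a'\in T_1$ and $a''\in T_2$ as in Theorem~\ref{the:BM}. Let $n\ge0$ be the least integer with $2^n\ge\la m$. The $n$th partition in an optimal sequence for $\gamma_2(T_1,d_2)$ has a single cell if $n=0$, and at most $2^{2^n}\le e^{2\la m}$ cells otherwise. Each cell has squared diameter at most $2^{-n}L^2m^2\le L^2m/\la$. Partition $T$ according to the cell containing $a'$.

Because $|a_i-b_i|\le2$, we have $|a_i-b_i|\le|a_i'-b_i'|+(2\wedge|a_i''-b_i''|)$, and so
\[
 (a_i-b_i)^2\le2(a_i'-b_i')^2+4|a_i''-b_i''|.
\]
Also $\ip{|a''|}{\nu}=\E\ip{|a''|}{N_\nu}\le Lm$, and likewise for $b''$. Within a cell, this gives $d_2(a,b)^2\le2L^2m/\la+8Lm\le(2L^2+L)m/\la$.
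\end{proof}

\end{document}
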